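# The Coverage Exponent of Listwise KL-Regularized RLHF under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study KL-regularized reinforcement learning from human feedback (RLHF) when each labeler ranks a list of responses and releases one $\epsilon$-locally differentially private message about the ranking. With pairs, the suboptimality gap is known to grow at least linearly in the single-policy concentrability $C$. We show that with long lists and inverse temperature $\beta\ge2$, the right dependence is $C^{1-1/\beta}$. One randomized-response bit per labeler attains this exponent, and no sequentially interactive private mechanism improves it. In the offline setting, we determine the minimax rate for rich finite reward classes as a joint function of list length, coverage, privacy budget and reward range $B$, up to logarithms and a factor $1+B/\beta$. In the online setting, we obtain regret that is bounded in the horizon and has no eluder dimension or $e^B$ factor, and we show that the exponent persists. Finally, if responses may be listed $m\le\beta$ times against a freely repeated anchor, the exponent is exactly $1-m/\beta$. With $m=\lceil\beta\rceil$, one private bit per labeler makes the cost of coverage logarithmic.

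## 1 INTRODUCTION

Language models are commonly aligned by maximizing a learned reward under a Kullback–Leibler (KL) penalty toward a reference policy. For prompts $s\sim d_0$, true reward $r^*\in[0,B]$ and inverse temperature $\beta$, the objective is
$$J(\pi)=\mathbb E_{(s,a)\sim d_0\times\pi}\Big[r^*(s,a)-\beta^{-1}\log\frac{\pi(a|s)}{\pi_{\rm ref}(a|s)}\Big].$$
With $\pi^*$ its maximizer, an offline learner is judged by $\mathrm{SubOpt}(\pi)=J(\pi^*)-J(\pi)$, and an online learner by $\mathrm{Reg}_T=\sum_{t\le T}\mathrm{SubOpt}(\pi_t)$.

Wu et al. (2025) analyze this problem under local differential privacy (LDP). Each labeler compares two responses and passes the label through randomized response. In their bounds, privacy multiplies the sample size by about $\epsilon^2$, and a factor $C=\max\pi^*/\pi_{\rm ref}$ is unavoidable offline.

Label privacy restricts what a labeler says, but it places no restriction on how many responses the labeler reads. A rare good response is more likely to appear in a long list, although a private message is too noisy to name it. This leads to our first question:

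*1. How much of the coverage cost can one private message about a long list remove?*

The answer turns out to be a factor $C^{1/\beta}$, which raises a second question:

*2. Can the remaining cost be removed by choosing responses online, or by repeating them in the list?*

To state the answers, let $K$ be the number of reference samples shown to each labeler. Put $\gamma=\min\{\epsilon,1\}$ and
$$\Lambda_{\rm on}=\frac{C^{1-1/\beta}}{\gamma\epsilon}+\frac{C}{\gamma^2K},\qquad \Lambda_{\rm off}=\Lambda_{\rm on}+\frac{C\,\Sigma}{\gamma^2K},\qquad \Sigma=\min\Big\{\frac CK,\ \frac{e^B}K+\frac{e^{2B-\epsilon}}{K^2}\Big\}.$$
For $n$ labelers, $N$ candidate rewards and $\beta\ge2$, our contributions are as follows. We suppress logarithms and polynomial factors in $B$.

- The offline minimax rate is $\beta\Lambda_{\rm off}\log N/n$ whenever $\Lambda_{\rm off}\ge1$ (Theorems 4.1 and 4.3). The optimal mechanism asks which half of a group of random size contains the labeler's favorite.
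- For $\epsilon\le1$, the online minimax regret is $\beta\Lambda_{\rm on}\log N$ (Theorem 5.1). Adaptivity removes $\Sigma$, the cost of sigmoid saturation, and leaves $C^{1-1/\beta}$ intact.
- With $m$ copies of each sample, the cost of coverage becomes $C/K+C^{(1-m/\beta)_+}$, up to factors depending on $m$ and $\beta$. This is tight for $m\le\beta$ (Theorem 6.1).

The lower bounds require $\log N$ to be at least about $(1+K^2/C)\log C$. The condition $\beta\ge2$ means a KL coefficient of at most $1/2$, and Proposition 4.5 shows that the offline result fails without it.

## 2 RELATED WORK

**Locally private RLHF.** The closest work is Wu et al. (2025), whose objective, privacy model and private likelihood we extend to lists. Chowdhury et al. (2024) estimate linear rewards under label privacy and also discuss Plackett–Luce feedback. Weng et al. (2026) give offline and online guarantees for private pairs, with exponential dependence on the reward range. Chen et al. (2026) privatize rankings under a weaker, item-level adjacency, and evaluate the resulting policies empirically. We protect the entire ranking and prove minimax rates for the policy.

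**Non-private KL-regularized RLHF.** Zhao et al. (2025) prove fast offline rates under single-policy coverage, along with a lower bound linear in $C$. Chen et al. (2025) avoid $e^B$ online for the unregularized gap by improving the response used as a comparator. Our online anchor follows that idea. Wang et al. (2026) study eluder-free guarantees for non-private greedy sampling.

**Listwise feedback.** Zhu et al. (2023) and Lee et al. (2025) analyze non-private rankings with linear rewards. Wang et al. (2023) repeat responses within a list to extract independent comparisons, a device we use in Section 6. To our knowledge, the exponents $1-1/\beta$ and $1-m/\beta$ have not appeared before.

**Techniques.** Our main lower bound follows the data-processing method of Braverman et al. (2016), Duchi and Rogers (2019), and Acharya et al. (2020). We also use likelihood confidence sets (Zhan et al., 2023), one-bit random projections (Bassily and Smith, 2015), Bayesian mixtures (Yang and Barron, 1999), and pooled tests (Dorfman, 1943).

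## 3 PRELIMINARY

### 3.1 KL-regularized RLHF with Lists

The prompt and response sets are finite, $\pi_{\rm ref}$ is known and positive, and $K\ge2$. The true reward lies in a known class $\mathcal F$ of at most $N$ functions with values in $[0,B]$. We write $\pi_r\propto\pi_{\rm ref}e^{\beta r}$ and
$$C(r)=\max_{s,a}\frac{\pi_r(a|s)}{\pi_{\rm ref}(a|s)}\le e^{\beta B}.$$
We assume $C(r^*)\le C$, and assume no coverage for the other members of $\mathcal F$. It is standard that $\pi^*=\pi_{r^*}$ and that $\mathrm{SubOpt}(\pi)$ is the average over $s\sim d_0$ of
$$\mathrm{SubOpt}_s(\pi)=\beta^{-1}\mathrm{KL}(\pi(\cdot|s)\,\|\,\pi^*(\cdot|s)).$$

**Assumption 3.1 (Plackett–Luce model).** Given a prompt $s$ and a list $(a_j)$, each position $j$ receives an independent exponential clock $\zeta_j$ of rate $e^{r^*(s,a_j)}$. The labeler ranks the positions by increasing clock.

The *favorite* of a set of positions is its highest-ranked member. It equals $j$ with probability proportional to $e^{r^*(s,a_j)}$, and disjoint sets have independent favorites. For two positions this is the Bradley–Terry model.

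**Offline setting.** Each labeler receives $s\sim d_0$ and $K$ independent samples from $\pi_{\rm ref}(\cdot|s)$.

**Online setting.** In round $t$ the learner commits to $\pi_t$ and sees $s_t\sim d_0$. The list consists of a draw from $\pi_t$, an *anchor* response chosen by the learner, and $K$ reference samples. Only $\pi_t$ is charged in the regret. Deleting the reference samples gives the protocol of Wu et al. (2025), who charge one of their two policies.

### 3.2 Privacy in Human Feedback

**Definition 3.2 (Label LDP for rankings).** A randomizer is $\epsilon$-LDP, for $\epsilon\in(0,\infty]$, if changing the ranking arbitrarily changes the probability of any set of messages by a factor of at most $e^\epsilon$.

Prompts and lists are public, and each labeler sends one message. The randomizer may depend on the prompt, the list, public coins and all earlier data. Randomized response $\mathrm{RR}_\epsilon$ flips a sign with probability $1/(1+e^\epsilon)$.

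Throughout, $\lesssim$ and $\gtrsim$ hide absolute constants. We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, so that $\mathrm{TV}^2\le H^2\le\mathrm{KL}$. Except in Proposition 4.5, $\beta\ge2$.

## 4 OFFLINE PRIVATE KL-REGULARIZED RLHF WITH LISTS

### 4.1 Algorithm and Upper Bound

Algorithm 1 compares two sets of responses. If the sets are too small, they rarely contain a good response. If they are too large, a good response is outweighed by ordinary ones. The right size depends on the unknown reward and on the prompt, so we guess it at random.

> **Algorithm 1 (Private group comparison).** Let $L=\lfloor\log_2K\rfloor$.
> 1. For each labeler, draw a public $k$ uniformly from $\{2,4,\dots,2^L\}$. Form $g_k=\min\{\lceil\epsilon\rceil,2^L/k\}$ disjoint groups of $k$ positions.
> 2. For each group, the labeler records whether its favorite lies in the group's first half, and releases this sign through $\mathrm{RR}_{\epsilon/g_k}$.
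> 3. With $\mathcal L(r)$ the log-likelihood of all released bits, set $\widehat{\mathcal F}=\{r:\mathcal L(r)\ge\max_{\mathcal F}\mathcal L-2\log(N/\delta)\}$.
> 4. Return $\hat\pi=\pi_{\hat r}$, where $\hat r$ minimizes $C(r)$ over $\widehat{\mathcal F}$.

The mechanism is non-interactive and $\epsilon$-LDP by composition. It sends one bit when $\epsilon\le1$. Step 4 supplies the pessimism and needs no knowledge of $C$.

**Theorem 4.1 (Offline upper bound).** With probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{SubOpt}(\hat\pi)\lesssim(\beta+B)(1+\Lambda_{\rm off})\,\frac{\log K\,\log(N/\delta)}n.$$

**Proof sketch:** Normalize $u\propto e^{r^*}$ so that $u^\beta=\pi^*/\pi_{\rm ref}$, and let $M=\max u\le C^{1/\beta}$. Since $\mathbb Eu\le1$, a group can hold at least about $M$ samples before its total weight exceeds $M$. At that size, the information in one bit is a sum of contributions from all members of the group. This reduces the cost from $M^\beta$ to $M^{\beta-1}$. The full proof is in Appendix B.

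**Remark 4.2 (Meaning of the exponent).** The favorite of a long list is approximately a draw from $\pi^{(1)}\propto\pi_{\rm ref}e^{r^*}$. We have $\pi^*/\pi^{(1)}=u^{\beta-1}\mathbb Eu\le C^{1-1/\beta}$. The learner thus pays for coverage relative to the labeler's own choices, without being told which response was chosen.

### 4.2 Lower Bound Analysis

The lower bounds in Theorems 4.3, 5.1 and 6.1 assume
$$8\le C\le e^{\beta B},\qquad \log N\ge(1+K^2/C)\log(C+1).\tag{H}$$
A *hard family* is a choice of $d_0$, $\pi_{\rm ref}$ and $\mathcal F$ with $|\mathcal F|\le N$ and $C(r)\le C$ for all $r\in\mathcal F$.

**Theorem 4.3 (Offline lower bound).** Under (H), for every $n$ and $\epsilon$ there is a hard family on which every $\epsilon$-LDP protocol has
$$\max_{r^*\in\mathcal F}\mathbb E\,\mathrm{SubOpt}(\hat\pi)\gtrsim\min\Big\{\frac1\beta,\ \frac{\beta\Lambda_{\rm off}\log N}{n\log^3C\,\log^2(2K)}\Big\}.$$

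**Proof sketch:**

- *Step 1:* We hide responses of density about $1/C$ whose reward exceeds the rest by $\beta^{-1}\log C$. They carry a constant fraction of $\pi^*$.
- *Step 2:* Each hidden response changes the density of one clock by a factor of at most $C^{1/\beta}$. A private message has mutual information $O(\gamma\epsilon)$ with all clocks together. This gives $\Lambda_{\rm on}$.
- *Step 3:* A second family has two rare responses far above the rest. Ordering them requires a list containing both, or an unlikely upset. This gives the term with $\Sigma$.

**Remark 4.4 (Comparison with prior work).** For $\epsilon=1$ and $B=\log C$,
$$\Lambda_{\rm off}\asymp C^{1-1/\beta}+C^2/K^2 .$$
At $\beta=2$, lists of length $C^{3/4}$ lower the cost from $C^2$ to $\sqrt C$. At $K=C$, the non-private value of $\Lambda_{\rm off}$ is constant. A constant privacy budget therefore costs a power of $C$, so for lists privacy is more than a rescaling of $n$ by a function of $\epsilon$.

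For $K=2$, $\epsilon\le1$ and $C\ge e^{2B}$, our rate contains $Ce^{2B}$. The offline upper bound of Wu et al. (2025) displays $e^B$ because its proof bounds a squared sigmoid difference using the minimum slope where the squared slope is needed.

**Proposition 4.5 (The threshold $\beta=2$ is sharp).** Fix $\beta\in(0,2)$, $K$ and $\epsilon<\infty$. There is $c>0$ with the following property. For every $B\ge1$ and all large $n$, some family of two rewards with $C(r)\le2$ forces every offline $\epsilon$-LDP protocol to have $\max_{r^*}\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge c\,e^{(2-\beta)B}/n$.

## 5 ONLINE PRIVATE KL-REGULARIZED RLHF WITH AN ANCHOR

The factor $\Sigma$ arises when a good response has no comparable opponent in its list. An online learner can supply one. Algorithm 2 takes $C$ as input.

> **Algorithm 2 (Anchored private projection).** Discard all $r$ with $C(r)>C$, and let $q_1$ be uniform on the rest. Set $k=\min\{K,\lceil C^{1/\beta}\rceil\}$. In round $t$:
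> 1. Choose the anchor $b_t(s)\in\arg\max_a\mathbb E_{r\sim q_t}r(s,a)$.
> 2. Let $p_r$ be the distribution under $r$ of the favorite among the anchor and $k$ reference samples. Put $\bar p=\mathbb E_{r\sim q_t}p_r$ and $e_t(r,s)=\mathbb E\|p_r-\bar p\|_2^2$, averaging over the samples.
> 3. For each $s$, set $\pi_t(\cdot|s)=\pi_{\hat r}(\cdot|s)$, where $\hat r$ minimizes $e_t(\cdot,s)$.
> 4. Give the $k+1$ positions independent uniform public signs $\xi_j$. The labeler releases the sign of its favorite through $\mathrm{RR}_\epsilon$. Obtain $q_{t+1}$ by Bayes' rule.

**Theorem 5.1 (Regret bounds).** For every $T$, Algorithm 2 satisfies
$$\mathbb E\,\mathrm{Reg}_T\lesssim(\beta+B)(1+B)^2\Big(C^{1-1/\beta}+\frac CK\Big)\frac{\log N}{\gamma^2}.$$
Under (H), there is a hard family on which every online $\epsilon$-LDP protocol has
$$\max_{r^*}\mathbb E\,\mathrm{Reg}_T\gtrsim\min\Big\{\frac T\beta,\ \frac{\beta\Lambda_{\rm on}\log N}{\log^3C\,\log^2(2K)}\Big\}.$$

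**Remark 5.2.** Wu et al. (2025) obtain regret of order $\beta d_{\mathcal F}e^{2B}\log(NT)/\gamma^2$, where $d_{\mathcal F}$ is their pair eluder dimension. Our bound replaces $d_{\mathcal F}e^{2B}$ by a coverage term and a polynomial in $B$, and it does not grow with $T$. Their bound can be smaller for classes of low eluder dimension and small reward range.

## 6 PRIVATE KL-REGULARIZED RLHF WITH REPEATED RESPONSES

The lower bound depends on each response having a single clock. In the *$m$-fold setting*, each of the $K$ reference samples may be listed up to $m$ times, and one anchor may be listed any number of times. By Assumption 3.1, copies are judged independently. The labeler still sends one $\epsilon$-LDP message.

> **Algorithm 3 (Private pooled trials).**
> 1. Draw an anchor $b\sim\pi_{\rm ref}(\cdot|s)$. Draw a public triple $(j,k,\ell)$ uniformly, where $j\in\{1,m\}$, and $k\le K$ and $\ell\le e^B$ range over $\{1,2,4,\dots\}$.
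> 2. A *trial* of a response sets one copy of it against $\ell$ fresh copies of $b$, and is won if that copy is the favorite. Each of the first $k$ samples gets $j$ trials.
> 3. The labeler releases, through $\mathrm{RR}_\epsilon$, whether some sample won all its trials.
> 4. The learner applies Steps 3 and 4 of Algorithm 1.

**Theorem 6.1 (Coverage exponent with repetition).** With probability at least $1-\delta$, Algorithm 3 satisfies
$$\mathrm{SubOpt}(\hat\pi)\lesssim8^m\beta^3(1+B)^2\Big(C^{(1-m/\beta)_+}+\frac CK\Big)\frac{\log K\,\log(N/\delta)}{\gamma^2n}.$$
Under (H), there is a hard family on which every $m$-fold $\epsilon$-LDP protocol, even with adaptive anchors, has
$$\max_{r^*}\mathbb E\,\mathrm{SubOpt}(\hat\pi)\gtrsim\frac1\beta\min\Big\{1,\ \Big(C^{1-m/\beta}+\frac CK\Big)\frac{\log N}{\gamma\epsilon\,n\log C}\Big\}.$$

**Remark 6.2.** With $m=\lceil\beta\rceil$ and $K=\lceil C\rceil$, the upper bound depends on $C$ only through $\log C$. The lists then have length up to $mK(1+e^B)$, and human labelers may not judge copies independently. The theorem identifies the source of the coverage cost and is not a practical recommendation.

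## 7 CONCLUSION

We determined how much coverage one locally private message about a ranking can replace. The exponent of $C$ is $1-1/\beta$ both offline and online, and each additional copy of the responses lowers it by $1/\beta$ until it reaches zero. Our results count labelers and ignore their reading effort, and our algorithms enumerate $\mathcal F$. Efficient implementations and the exact rates for $\beta<2$ remain open.

# Appendix

## A Useful Lemmas

Fix a prompt and two rewards $r^*,r$. Let $u\propto e^{r^*}$ and $v\propto e^r$ satisfy $\mathbb Eu^\beta=\mathbb Ev^\beta=1$, with expectations under $\pi_{\rm ref}(\cdot|s)$. Then $u^\beta$ and $v^\beta$ are the density ratios of $\pi^*$ and $\pi_r$. Also $u,v\in[e^{-B},e^B]$, and $\mathbb Eu,\mathbb Ev\le1$. Define
$$Q=\mathbb E\big[(u\vee v)^{\beta-2}(u-v)^2\big]\le2 .$$

**Lemma A.1.** Let $M\ge\max(u\vee v)$. Let $x=\lambda_1u$ and $x'=\lambda_2v$, where $\lambda_1,\lambda_2>0$ and $\lambda_1\vee\lambda_2=1$. Put $R=\mathbb E[(x\vee x')^{\beta-2}(x-x')^2]$. Then:

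(a) $\mathrm{SubOpt}_s(\pi_r)\le\min\{2B,\ 8(\beta+B)Q\}$;

(b) $Q\le6M^{\beta-2}\,\mathbb E(x-x')^2$;

(c) $Q\le3\beta^2R$.

*Proof.* (a) Let $t=|\log(u/v)|\le2B$. The gap equals $\mathbb E[v^\beta\log(v/u)]\le2B$. Adding the KL divergence in the other direction bounds it by $\mathbb E[(u\vee v)^\beta t(1-e^{-\beta t})]$, while $Q=\mathbb E[(u\vee v)^\beta(1-e^{-t})^2]$. Now use $t(1-e^{-\beta t})\le\min\{\beta t^2,t\}$ and $1-e^{-t}\ge\min\{t,1\}/2$.

(b) By symmetry take $x=u$ and $x'=\lambda v$ with $\lambda\le1$. Hölder's inequality gives $\mathbb Eu^{\beta-1}v\le1$. Hence, by Cauchy–Schwarz,
$$1-\lambda\le\mathbb E[u^{\beta-1}(u-\lambda v)]\le\sqrt R.$$
Since $(u-v)^2\le2(x-x')^2+2(1-\lambda)^2v^2$ and $\mathbb E(u\vee v)^\beta\le2$,
$$Q\le2\,\mathbb E[(u\vee v)^{\beta-2}(x-x')^2]+4R .$$
Bounding both weights by $M^{\beta-2}$ proves (b).

(c) If $\lambda\ge1-1/\beta$, then $(u\vee v)^{\beta-2}\le e\,(x\vee x')^{\beta-2}$, and the last display gives $Q\le10R$. Otherwise $R\ge\beta^{-2}$, so $Q\le2\le2\beta^2R$. ∎

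The next two lemmas are standard, and we include their short proofs. For Lemma A.3, compare Duchi et al. (2013) and Asoodeh and Zhang (2024).

**Lemma A.2.** Suppose the labelers' data are i.i.d. Let $P_r$ be the likelihood of one message given the public data, and let $A(r)=\mathbb E\sqrt{P_r/P_{r^*}}$. With probability at least $1-\delta$, Steps 3 and 4 of Algorithm 1 give $C(\hat r)\le C$ and $1-A(\hat r)\le2\log(N/\delta)/n$.

*Proof.* By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\tfrac12(\mathcal L(r)-\mathcal L(r^*))\le n\log A(r)+\log(N/\delta)\quad\text{for all }r.$$
Since $A\le1$, we get $r^*\in\widehat{\mathcal F}$, so $C(\hat r)\le C(r^*)$. At $\hat r$ the left side is at least $-\log(N/\delta)$. Finally, $\log A\le A-1$. ∎

**Lemma A.3.** If $\mathcal R$ is $\epsilon$-LDP, then for any laws $P,P'$ of the ranking,
$$\mathrm{KL}(\mathcal RP\|\mathcal RP')\le\min\big\{2e^\epsilon\gamma^2\,\mathrm{TV}(P,P')^2,\ \ 3\gamma^2\,\mathrm{KL}(P\|P'),\ \ 6\gamma\epsilon\big\}.$$

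*Proof.* Write $P-P'=t(P_+-P_-)$, where $t=\mathrm{TV}(P,P')$ and $P_\pm$ are probability laws. The output densities $f_+,f_-,f'$ of $P_+,P_-,P'$ are within a factor $e^\epsilon$ of each other. Thus
$$\mathrm{KL}\le\chi^2=t^2\int\frac{(f_+-f_-)^2}{f'}\le t^2e^\epsilon(1-e^{-\epsilon})^2\int(f_+\vee f_-)\le2e^\epsilon\gamma^2t^2.$$
For $\epsilon\le1$, the other two bounds follow from Pinsker's inequality and $t\le1$. For $\epsilon>1$, they follow from data processing and $\mathrm{KL}\le\epsilon$. ∎

**Lemma A.4 (Jayram, 2009; Foster et al., 2024, Lemma D.2).** If $P,P'$ are laws of a sequence, with conditional kernels $P_i,P'_i$, then
$$H^2(P,P')\le7\,\mathbb E_P\sum_iH^2\big(P_i(\cdot|\text{past}),P'_i(\cdot|\text{past})\big).$$

We also use the following bound, valid for two laws on $\{\pm1\}$ and either value of $z$:
$$\tfrac12H^2(P,P')\ge\frac{(P(z)-P'(z))^2}{4(P(z)+P'(z))}.\tag{1}$$

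## B Proofs of Section 4

### Proof of Theorem 4.1

Fix $s$ and $r$ with $C(r)\le C$, and let $M=\max(u\vee v)\le C^{1/\beta}$. Let $h_k$ be the expected value of $\frac12H^2$ between the laws under $r^*$ and $r$ of the bit released for one group of size $k$. We will show that
$$\max_kg_kh_k\gtrsim Q/\Lambda_{\rm off}.\tag{2}$$

**Step 1: Every member of the group contributes.** Let $p,q$ be the distributions of the group's favorite under $r^*,r$, and let $\eta$ be the flip probability. Since $\epsilon/g_k\ge\gamma/2$, we have $1-2\eta\ge\gamma/5$.

Let $\xi_j=\pm1$ mark the two halves. The two probabilities of either message differ by $\frac12(1-2\eta)|\langle\xi,p-q\rangle|$. For the message naming the half that does not contain $j$, they sum to at most
$$D_j=2\eta+(1-p_j)+(1-q_j).$$
By (1), $h_k\gtrsim\gamma^2\,\mathbb E[\langle\xi,p-q\rangle^2/\min_jD_j]$.

The samples are exchangeable and the denominator is symmetric, so we may replace $\xi$ by a uniformly random balanced sign vector. The entries of $p-q$ sum to zero, which gives $\mathbb E_\xi\langle\xi,p-q\rangle^2=\frac k{k-1}\|p-q\|_2^2$. Therefore
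$$h_k\gtrsim\gamma^2k\,\mathbb E\big[(p_1-q_1)^2/D_1\big].$$

**Step 2: Condition on the other members.** Put $U=\sum_{i=2}^ku(a_i)$, $V=\sum_{i=2}^kv(a_i)$ and $Y=(U+V)/(2M)$. With $u,v$ evaluated at $a_1$,
$$\frac{(p_1-q_1)^2}{D_1}=\frac{(Vu-Uv)^2}{(u+U)^2(v+V)^2\big(2\eta+\frac U{u+U}+\frac V{v+V}\big)}\ge\frac{(Vu-Uv)^2}{32M^4(1+Y)^3(\eta+Y)}.$$
Since $U\vee V\ge MY$, Lemma A.1(b) gives $\mathbb E_{a_1}(Vu-Uv)^2\ge M^{4-\beta}Y^2Q/6$. Hence
$$h_k\gtrsim\frac{\gamma^2kQ}{M^\beta}\,\mathbb E\psi(Y),\qquad\psi(y)=\frac{y^2}{(1+y)^3(\eta+y)}.\tag{3}$$

**Step 3: Choose the group size.** The variable $Y$ is a sum of $k-1$ independent copies $X_i$ of $X=(u+v)/(2M)$. We have
$$e^{-B}/2\le X\le1,\qquad\mu:=\mathbb EX\le1/M,\qquad\mathbb EX^2\ge\frac{\mathbb Eu^2}{4M^2}\ge\frac1{4M^\beta}.$$
Take the largest $k\in\{2,4,\dots,2^L\}$ with $\mathbb EY=(k-1)\mu\le1$. Then
$$\mathbb EY^3\le\sum_i\mathbb E\big[X_i(2X_i^2+2(Y-X_i)^2)\big]\le4\,\mathbb EY^2.$$
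Jensen's inequality under the measure tilted by $Y^2$ gives
$$\mathbb E\psi(Y)\ge\mathbb E\frac{Y^2}{(1+Y)^4}\ge5^{-4}\,\mathbb EY^2.\tag{4}$$

*Case $k<2^L$.* Here $(2k-1)\mu>1$, so $\mathbb EY\ge1/3$ and $k\ge M/2$. Thus $g_kk\ge\frac12\min\{\lceil\epsilon\rceil M,K\}$. By (3), (4) and $\gamma^2\lceil\epsilon\rceil\ge\gamma\epsilon$,
$$g_kh_k\gtrsim\gamma^2Q\min\{\lceil\epsilon\rceil M^{1-\beta},KM^{-\beta}\}\ge Q/\Lambda_{\rm on}.$$

*Case $k=2^L$.* Here $k-1\ge K/4$, $g_k=1$ and $\eta\le e^{-\epsilon}$. By (4), $\mathbb E\psi(Y)\gtrsim(k-1)\mathbb EX^2\gtrsim K/C$. Moreover, $Y\ge y_0:=Ke^{-B}/8$ always, and $Y\le2$ with probability at least $1/2$. So
$$\mathbb E\psi(Y)\gtrsim\frac{y_0^2}{\eta+y_0}\gtrsim\Big(\frac{e^B}K+\frac{e^{2B-\epsilon}}{K^2}\Big)^{-1}.$$
Together these give $\mathbb E\psi(Y)\gtrsim1/\Sigma$, and (3) yields $h_k\gtrsim\gamma^2KQ/(C\Sigma)$. This proves (2).

**Step 4: Conclude.** Given $s$ and $k$, the groups are independent. Hence
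$$1-A(r)=\mathbb E_{s,k}\big[1-(1-h_k)^{g_k}\big]\ge\frac1{2L}\,\mathbb E_s\min\{1,\max_kg_kh_k\}.$$
By (2) and Lemma A.1(a), $\mathrm{SubOpt}(\pi_r)\lesssim(\beta+B)(1+\Lambda_{\rm off})L\,(1-A(r))$ for every $r$ with $C(r)\le C$. Lemma A.2 completes the proof. ∎

### Proof of Theorem 4.3

Let $S=\lfloor\log N/\log(C+1)\rfloor$ and $G=\lfloor C\rfloor$. By (H), $S\gtrsim\log N/\log C$ and $K^2\le2SG$. We construct one family for each of the two terms of $\Lambda_{\rm off}$ and use the harder one. Steps 1–3 also cover the online and $m$-fold settings.

**Step 1: Hidden responses.** One informative prompt has probability $p$, and all rewards vanish on the remaining prompt. The reference policy is uniform on $S$ blocks of $G$ responses.

Under the prior, each block is independently empty with probability $1/2$, and otherwise has one uniformly chosen *marked* response. Let $\theta$ be the marked set. Marked responses have reward $\Delta=\beta^{-1}\log C\le B$, and all others have reward zero. Put $w=e^\Delta=C^{1/\beta}$.

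There are $(G+1)^S\le N$ rewards, each with $C(r)\le C$. The optimal policy $\pi_\theta$ gives every marked response mass at least $1/(2S)$.

**Step 2: Information in one message.** Fix $\theta$, and let $\mathcal E$ be the union of its empty blocks. Condition on the past, the informative prompt, the list and the public coins. For $a\in\mathcal E$, let $H_a^2$ be the squared Hellinger distance between the laws of the message $Z$ under $\theta$ and $\theta\cup\{a\}$.

Suppose $a$ occupies $m_a$ positions. Since $\mathrm{KL}(\mathrm{Exp}(w)\|\mathrm{Exp}(1))\le\Delta^2$, Lemma A.3 and data processing give
$$H_a^2\le\min\{3\gamma^2m_a\Delta^2,\ 6\gamma\epsilon\}.\tag{5}$$

Call a listed response *regular* if it comes from exactly one reference draw and differs from the responses chosen by the learner. The expected number of draws that collide with another draw is at most $K^2/(SG)\le2$, and the learner chooses at most two responses. So the expected number of irregular responses is at most $6$. In the offline and online settings, they also occupy at most $6$ positions in expectation.

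Let $a\in\mathcal E$ be regular, with $m=1$ in the offline and online settings. Let $\zeta^a$ be its vector of at most $m$ clocks. Under $\theta$, let $\nu_0$ be the law of $\zeta^a$, and let $\nu_Z$ be its law given $Z$. Marking $a$ multiplies the density of the clocks by
$$\varphi(\zeta^a)=\prod_jwe^{-(w-1)\zeta_j}\le w^m.$$
Thus $H_a^2=\mathbb E(\sqrt{\nu_Z(\varphi)}-1)^2$, and $\nu_0(\varphi)=1$. The triangle inequality in $L^2$ gives $(\sqrt{\nu(\varphi)}-1)^2\le w^mH^2(\nu,\nu_0)$ for every $\nu$. Hence
$$H_a^2\le w^mI(\zeta^a;Z).\tag{6}$$

For $m=1$ and $\Delta\le1$ we need a sharper bound. Then $|\varphi(t)-1|\le2\Delta\max\{1,t\}$, and Cauchy–Schwarz gives
$$(\nu(\varphi)-1)^2\le8\Delta^2H^2(\nu,\nu_0)\int(1+t^2)\,d(\nu+\nu_0)(t).$$
Given the ranking, the gaps between successive clocks are exponential, each with rate at least the number of positions remaining. Every clock therefore has conditional second moment $O(\log^2(2K))$. The same holds given $Z$, which depends on the clocks only through the ranking. Using (6) when $\Delta>1$, we obtain for $m=1$ and all $\Delta$
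$$H_a^2\lesssim w\Delta^2\log^2(2K)\,I(\zeta^a;Z).\tag{7}$$

The clocks are independent, so $\sum_aI(\zeta^a;Z)\le I(\zeta;Z)\le6\gamma\epsilon$ by Lemma A.3. We may apply (5) to all listed responses, or apply (5) to the irregular ones and (6) or (7) to the regular ones. Averaging over the list gives $\mathbb E\sum_{a\in\mathcal E}H_a^2\le\mathcal I$, where for an absolute constant $c_0$,
$$\mathcal I=\begin{cases}c_0\Delta^2\min\{\gamma^2K,\ \gamma\epsilon\,w\log^2(2K)\}&\text{offline and online},\\ c_0\gamma\epsilon\min\{K,\ w^m\}&\text{in the $m$-fold setting}.\end{cases}\tag{8}$$

**Step 3: From information to suboptimality.** Let $t_{\theta,a}$ be the total variation distance between the full transcripts under $\theta$ and $\theta\cup\{a\}$. By Lemma A.4, $\sum_{a\in\mathcal E}t_{\theta,a}^2\le7np\mathcal I$. Choose $p=\min\{1,SG/(448n\mathcal I)\}$. Cauchy–Schwarz then gives $\sum_{a\in\mathcal E}t_{\theta,a}\le SG/8$.

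On the informative prompt, let $f_a=(\frac1{2S}-\hat\pi(a))_+$, so that $\mathrm{TV}(\hat\pi,\pi_\theta)\ge\sum_{a\in\theta}f_a$. For $a\in\mathcal E$, the prior mass of $\theta\cup\{a\}$ is $1/G$ times that of $\theta$. Therefore
$$\begin{aligned}\mathbb E\,\mathrm{TV}(\hat\pi,\pi_\theta)&\ge\frac1G\,\mathbb E_{\rm prior}\sum_{a\in\mathcal E}\mathbb E_{\theta\cup\{a\}}f_a\\&\ge\frac1G\,\mathbb E_{\rm prior}\sum_{a\in\mathcal E}\Big(\frac{1-t_{\theta,a}}{2S}-\mathbb E_\theta\hat\pi(a)\Big)\ge\frac14-\frac1{16}-\frac1G\ge\frac1{16}.\end{aligned}$$
By Pinsker's and Jensen's inequalities, the Bayes risk satisfies
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge\frac p{128\beta}\gtrsim\frac1\beta\min\Big\{1,\frac{SC}{n\mathcal I}\Big\}.\tag{9}$$
Substituting the first line of (8) proves the theorem with $\Lambda_{\rm on}$ in place of $\Lambda_{\rm off}$.

**Step 4: Two rare responses.** Take $S$ informative prompts, each of probability $p\le1/S$, and a prompt with zero rewards. The responses $+,-,0$ have reference probabilities $1/C,\,1/C,\,1-2/C$. For $\theta\in\{+,-\}^S$, set
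$$r_\theta(s,\theta_s)=B,\qquad r_\theta(s,-\theta_s)=B-1/\beta,\qquad r_\theta(s,0)=0.$$
Then $C(r_\theta)\le C$, and $\pi_\theta(\theta_s|s)\ge1/3$ because $e^{\beta B}\ge C$. Flipping $\theta_s$ moves $\pi_\theta(\cdot|s)$ by at least $1/5$ in total variation. By Pinsker's inequality, the two values of $\mathrm{SubOpt}_s$ of any policy sum to at least $1/(25\beta)$.

**Step 5: Information about $\theta_s$.** We bound the KL divergence between the messages at prompt $s$ under the two values of $\theta_s$. Let $W\sim\mathrm{Bin}(K,2/C)$ count the rare positions. Lists with $W=0$ contribute nothing.

The KL divergence between the clocks is at most $W/\beta^2$. By Lemma A.3, lists with $W\ge2$ contribute at most
$$3\gamma^2\beta^{-2}\,\mathbb E[W(W-1)]\le12\gamma^2\beta^{-2}K^2/C^2.$$

The event $W=1$ has probability at most $2K/C$. On it, generate the ranking from the top. Until the rare position is placed, a common position comes next with probability $x$ under one hypothesis and $x'$ under the other, and the two logits differ by $1/\beta\le1/2$. Hence $|x-x'|\le2x/\beta$, and the binary KL divergence is at most $x/\beta^2$. All other choices have the same law under both hypotheses.

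The expected sum of $x$ over these steps is the expected number of common positions ranked above the rare one, which is at most $2Ke^{-B}$. By coupling and the chain rule, the rankings satisfy $\mathrm{TV}\lesssim Ke^{-B}/\beta$ and $\mathrm{KL}\lesssim Ke^{-B}/\beta^2$. Lemma A.3 now bounds the total divergence per message at prompt $s$ by a constant times
$$\frac{\gamma^2K}{\beta^2C}\Big(\frac KC+\min\{Ke^{-B},\,K^2e^{\epsilon-2B}\}\Big)\le\frac{3\gamma^2K}{\beta^2C\Sigma}.$$

Choose $p=\min\{1/S,\ c\beta^2C\Sigma/(\gamma^2Kn)\}$ with $c$ a small absolute constant. By the chain rule and Pinsker's inequality, transcripts of neighboring $\theta$ are within $1/2$ in total variation. Summing the two-point bounds over $s$, as in Assouad's lemma, gives Bayes risk at least
$$\frac{Sp}{100\beta}\gtrsim\min\Big\{\frac1\beta,\ \frac{\beta SC\Sigma}{\gamma^2Kn}\Big\}.$$
This is the remaining term. ∎

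### Proof of Proposition 4.5

Take an informative prompt of probability $p$ with two equally likely responses. The high response has reward $B$, and the low response has reward $0$ or $1$.

Given that all high positions precede all low ones, the ranking has the same law under both rewards. This event fails with probability at most $K^2e^{1-B}$. By Lemma A.3, the transcripts have KL divergence at most $2np\,e^\epsilon K^4e^{2-2B}$. We choose $p$ to make this equal to $1/2$, which is possible for large $n$.

The optimal policies give the low response masses $1/(1+e^{\beta B})$ and $1/(1+e^{\beta(B-1)})$, whose ratio is at least $(1+e^\beta)/2$. Their squared Hellinger distance is thus at least $c_\beta e^{-\beta B}$ for some $c_\beta>0$. The two KL losses of any policy sum to at least half of this distance. The two-point bound gives risk at least a constant times $p\,e^{-\beta B}$, as claimed. ∎

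## C Proofs of Section 5

### Proof of Theorem 5.1

For the lower bound, apply (8) and (9) with $n=T$ to each $\pi_t$, and sum the Bayes risks. We turn to the upper bound.

**Step 1: Cumulative prediction error.** The Bayes mixture gives each message sequence at least $1/N$ times its probability under $r^*$. So the expected KL divergences from the true law of each bit to its predicted law sum to at most $\log N$.

The true and predicted probabilities differ by $\frac12\tanh(\epsilon/2)|\langle\xi,p_{r^*}-\bar p\rangle|$. Applying Pinsker's inequality and averaging over $\xi$ gives
$$\sum_{t\le T}\mathbb E\,e_t(r^*,s_t)\lesssim\log N/\gamma^2.\tag{10}$$

**Step 2: The anchor prevents saturation.** Fix $t$ and $s$, and write $b=b_t(s)$. For any $a$, the variable $r(s,b)-r(s,a)$ has nonnegative mean under $q_t$ and is at most $B$. It is therefore at least $-1$ with probability at least $1/(B+1)$.

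Index the first reference sample by $1$. Whatever the list, it follows that $1-\bar p(1)\ge1/(4(B+1))$. Condition on $a_2,\dots,a_k$, and regard $\omega=\bar p(1)/(1-\bar p(1))$ as a function of $a_1$. Then $1+\omega\le4(B+1)$.

**Step 3: From prediction error to suboptimality.** Let $u,v$ correspond to $r^*,\hat r$, and let $M=C^{1/\beta}$. Put $U=u(b)+\sum_{i=2}^ku(a_i)$, and define $V$ likewise. Since $k-1\le M$, we have $\mathbb E(U+V)\le4M$. So $U+V\le8M$ with probability at least $1/2$. On this event,
$$|u-U\omega|=(u+U)(1+\omega)\,|p_{r^*}(1)-\bar p(1)|\le36M(B+1)\,|p_{r^*}(1)-\bar p(1)|,$$
and the same holds for $v,V,\hat r$. Since $Vu-Uv=V(u-U\omega)-U(v-V\omega)$, Lemma A.1(b) gives
$$Q\le12M^{\beta-2}\,\mathbb E_{a_1}\big[(u-U\omega)^2+(v-V\omega)^2\big].$$
By exchangeability, $e_t(r,s)\ge k\,\mathbb E(p_r(1)-\bar p(1))^2$. Averaging over $a_2,\dots,a_k$ on the event and using $e_t(\hat r,s)\le e_t(r^*,s)$, we get
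$$Q\lesssim(1+B)^2\,\frac Ck\,e_t(r^*,s).$$
Finally, $C/k\le C^{1-1/\beta}+C/K$. Lemma A.1(a) and (10) finish the proof. ∎

## D Proofs of Section 6

**Lemma D.1.** Let $a_1,\dots,a_k$ be i.i.d., and let $f,f'$ take values in $[0,1]$ with $(k-1)\mathbb E(f+f')\le1/2$. Then $F=\prod_i(1-f(a_i))-\prod_i(1-f'(a_i))$ satisfies
$$k\,\mathbb E(f-f')^2\le52\,\mathbb EF^2.$$

*Proof.* Put $y=1-\mathbb Ef$ and $c=y^{k-1}\in[1/2,1]$, and define $y',c'$ likewise. Projecting $F$ onto functions of single coordinates gives
$$\mathbb EF^2\ge(\mathbb EF)^2+k\operatorname{Var}(cf-c'f').$$
Also $|\mathbb EF|=|y^k-y'^k|\ge k|y-y'|/2\ge|c-c'|/2$. Since $k\operatorname{Var}f'\le k\mathbb Ef'\le3/2$,
$$\tfrac k4\operatorname{Var}(f-f')\le2k\operatorname{Var}(cf-c'f')+12(\mathbb EF)^2.$$
Multiply by $4$ and add $k(y-y')^2\le4(\mathbb EF)^2$. ∎

### Proof of Theorem 6.1

The lower bound is (9) with the second line of (8). For the upper bound, let $\tau=\min\{1,m/\beta\}$, and fix $s$ and $r$ with $C(r)\le C$.

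**Step 1: Normalize by the anchor.** With probability at least $1/2$, the anchor satisfies $u(b)^\beta+v(b)^\beta\le4$. Fix such an anchor, and let $\lambda=u(b)\wedge v(b)$, so that $\lambda^\beta\le2$. Put
$$\rho=\frac u{u(b)},\quad\rho'=\frac v{v(b)},\quad\bar\rho=\rho\vee\rho'\le e^B,\quad X=\lambda\bar\rho\le u\vee v,\quad d=\frac{|\rho-\rho'|}{\bar\rho}.$$
Lemma A.1(c) gives $Q\le3\beta^2\,\mathbb E[X^\beta d^2]$.

For the triple $(j,k,\ell)$, a sample wins all its trials with probability $f=(\rho/(\rho+\ell))^j$ under $r^*$. Let $f'$ be the same probability under $r$. Write $F_{j,k,\ell}$ for the resulting difference of products in Lemma D.1.

**Step 2: Responses below the anchor.** On $\{\bar\rho<1\}$ use the triple $(1,1,1)$. There $|f-f'|\ge\bar\rho d/4$, and $X^\beta\le2\bar\rho^2$ because $\beta\ge2$. These responses contribute at most $32\,\mathbb EF_{1,1,1}^2$ to $\mathbb E[X^\beta d^2]$.

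**Step 3: Responses above the anchor.** For a power of two $\ell\le e^B$, let $A_\ell=\{\ell\le\bar\rho<2\ell\}$ and $w_\ell=(\lambda\ell)^\beta$, and use $j=m$. For every response,
$$f\vee f'\le\min\{1,\bar\rho/\ell\}^m\le(X^\beta/w_\ell)^\tau.$$
By Jensen's inequality, $\mathbb E(f+f')\le4w_\ell^{-\tau}$. So Lemma D.1 applies to the largest power of two $k\le\min\{K,1+w_\ell^\tau/8\}$, and this $k$ is at least $\min\{K,w_\ell^\tau\}/16$.

On $A_\ell$, the larger single-trial success probability is at least $1/2$, and the two probabilities differ by at least $2d/9$. Hence $|f-f'|\gtrsim2^{-m}d$. On $A_\ell$ we also have $X^\beta\le\min\{C,2^\beta w_\ell\}$, so $X^\beta\lesssim2^mk\,(C^{1-\tau}+C/K)$. Thus
$$\mathbb E[X^\beta d^2\mathbf 1_{A_\ell}]\lesssim8^m(C^{1-\tau}+C/K)\,\mathbb EF_{m,k,\ell}^2.$$

**Step 4: Conclude.** Summing over $\ell$ and averaging over the anchor gives
$$Q\lesssim8^m\beta^2(C^{1-\tau}+C/K)\sum_{j,k,\ell}\mathbb EF_{j,k,\ell}^2.$$
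By (1), the released bit has $\frac12H^2\gtrsim\gamma^2F_{j,k,\ell}^2$. There are $O((1+B)\log K)$ triples, so
$$\mathbb E_s\sum_{j,k,\ell}\mathbb EF_{j,k,\ell}^2\lesssim\frac{(1+B)\log K}{\gamma^2}\,(1-A(r)).$$
The claim follows from Lemmas A.1(a) and A.2, with $\beta+B\le\beta(1+B)$. ∎
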